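# Nearly Tight Quantum Bounds for Approximately Counting Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the number of quantum queries needed to estimate how many matchings a graph has. For an $n$-vertex simple graph of arbitrary degree, given by an adjacency matrix or by sorted adjacency arrays of total size $m$, and for relative error $\varepsilon\le 1/20$, the answer is $\widetilde\Theta(\min\{m,\sqrt{nm/\varepsilon}\})$. With quantum random-access gates, our algorithm runs in time $\widetilde O(\sqrt{nm/\varepsilon}+n/\varepsilon)$, which is optimal up to logarithmic factors when $n/m\le\varepsilon\le1/20$. This improves on the $\widetilde O(n^{3/4}\sqrt m/\varepsilon)$ bound that Cornelissen and Hamoudi [CH23] obtained for graphs of bounded degree.

The algorithm first finds the edges that influence the count the most. It then anneals with a quantum walk that rarely looks at the other edges, and collects the logarithm of the count in a phase. The lower bound hides bits in degree-preserving edge switches, many of which change the count by more than the allowed error.

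## 1 Introduction

The monomer-dimer model assigns to each matching $M$ of a graph $G=(V,E)$ the probability $\pi_\lambda(M)=\lambda^{|M|}/Z(\lambda)$, where $\lambda>0$ is the *activity* and

$$Z(\lambda)=\sum_{M}\lambda^{|M|}$$

is the partition function. The value $Z(1)$ is the number of matchings. It is #P-hard to compute exactly [Val79], and approximating it was an early success of the Markov chain Monte Carlo method [JS89].

Classical algorithms raise the activity from nearly zero to one and estimate the growth of $Z$ along the way. On graphs of bounded degree, this takes $\widetilde O(|V||E|/\varepsilon^2)$ steps for relative error $\varepsilon$ [ŠVV09, CLV21]. Miao and Yin [MY26] recently achieved time $\widetilde O(|V|^2/\varepsilon^2)$ on all graphs. Throughout, $\widetilde O$ hides factors polylogarithmic in $|V|/\varepsilon$.

Quantum annealing reduces the bounded-degree cost to $\widetilde O(|V||E|^{1/2}/\varepsilon)$ [HW20, AHN+22]. Cornelissen and Hamoudi [CH23] lowered it to $\widetilde O(|V|^{3/4}|E|^{1/2}/\varepsilon)$ with their unbiased, nondestructive mean estimator. Read on a dense graph, their formula is smaller than the size of the input. This raises the question of how little of a graph one needs to see in order to count its matchings.

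Known lower bounds do not answer this question. The $\Omega(1/\varepsilon)$ bound of [CN24] concerns black-box partition functions. For adjacency matrices, a bound of $\Omega(|V|^{3/2})$ follows from graphs of maximum degree one [TM24], but it does not grow with the precision.

### 1.1 Contributions

The input is a simple graph on $V=\{1,\dots,n\}$, given by quantum query access in one of two forms.

- *Adjacency matrix.* A query tells whether a pair is an edge. We set $m=n^2$.
- *Sorted adjacency arrays.* A query returns the degree of a vertex or its $i$-th smallest neighbor. We let $m$ be a known number with $\max\{n,2|E|\}\le m\le n^2$.

Running time counts queries, elementary gates and quantum random-access gates, as in [Amb07]. The query bounds need no assumption on memory. Algorithms must succeed with probability at least $2/3$.

**Theorem 5.2** (Informal). *For $\varepsilon\le 1/20$, estimating the number of matchings with relative error $\varepsilon$ requires $\Omega(\min\{m,\sqrt{nm/\varepsilon}\})$ quantum queries in both input models.*

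**Theorem 4.2** (Informal). *In both input models, the number of matchings can be estimated with relative error $\varepsilon$ by using $\widetilde O(\min\{m,\sqrt{nm/\varepsilon}\})$ queries and time $\widetilde O(\sqrt{nm/\varepsilon}+n/\varepsilon)$.*

For an adjacency matrix and $1/n\le\varepsilon\le1/20$, the time complexity is therefore $\widetilde\Theta(n^{3/2}/\sqrt\varepsilon)$. Classical algorithms need $\Omega(m)$ queries already for constant $\varepsilon$. Table 1 compares these results with earlier work.

| | Graphs | Cost |
|---|---|---|
| Classical [ŠVV09, CLV21] | bounded degree | $\widetilde O(nm/\varepsilon^2)$ |
| Classical [MY26] | all | $\widetilde O(n^2/\varepsilon^2)$ |
| Quantum [HW20, AHN+22] | bounded degree | $\widetilde O(n\sqrt m/\varepsilon)$ |
| Quantum [CH23] | bounded degree | $\widetilde O(n^{3/4}\sqrt m/\varepsilon)$ |
| **Theorem 4.2** | all | $\widetilde O(\sqrt{nm/\varepsilon}+n/\varepsilon)$ |
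| **Theorem 5.2** | worst case | $\Omega(\min\{m,\sqrt{nm/\varepsilon}\})$ |

*Table 1: Cost of approximately counting matchings. The bounded-degree rows count walk steps, the last row counts queries, and the other two count time.*

In the range $\varepsilon\ge n/m$, the exponent of $m$ in the formula of [CH23] is thus optimal, while the exponents of $n$ and $1/\varepsilon$ both drop to $1/2$ and no further. For $\varepsilon<n/m$, the query complexity is $\Theta(m)$ and our running time is $\widetilde O(n/\varepsilon)$. We do not prove that this last running time is optimal, since a query lower bound cannot exceed $m$.

### 1.2 Proof overview

**Random matchings (Section 2).** We do not bound a spectral gap. To follow $\pi_\lambda$ as $\lambda$ grows, it suffices to route the derivative of $\pi_\lambda$ by a flow of small energy. We route it along augmenting paths, using the encoding argument of Jerrum and Sinclair [JS89]. The flow that attaches a free vertex to a neighbor $v$ is limited by the probability $q(v)$ that $v$ is free. The walk may therefore attempt this move at the reduced rate $\lambda q(v)$. Reweighting a chain by learned probabilities goes back to [JSV04], and to our knowledge a preconditioned Jerrum–Sinclair chain also underlies the counting algorithm of [MY26].

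**Annealing with a guided walk (Section 3).** We follow the curve of states $\sum_M\pi_\lambda(M)^{1/2-ik}|M\rangle$, which ends with the global phase $Z(1)^{ik}$. The activity is held in superposition, as the temperature is in [WSS26]. The flow serves as a catalyst, as in electrical-network walks and transducers [Bel13, BJY24, ARZ26, CAG26] and in the adiabatic query algorithm of [BR15]. Like the amortized walks of [CAG26], our procedure pays only for a stationary average, here the total rate of attempted moves.

**Counting (Section 4).** Call an edge $uv$ *heavy* if $\lambda q(u)q(v)$ exceeds a threshold $\theta$. Each vertex has at most $1/\theta$ heavy edges, so quantum search finds them all in time $\widetilde O(\sqrt{nm/\theta})$. Once they are stored, the average rate of the walk falls from $O(m)$ to $O(\theta m+n)$, and estimation costs $\widetilde O(\sqrt{n(\theta m+n)}/\varepsilon)$. We take $\theta=\varepsilon$. The probabilities $q(v)$ are learned from logarithmically many rough samples per activity.

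A heavy/light balance of this kind gives the $1/\sqrt\varepsilon$ rate for summing a list of numbers [vAGN24]. The closest sublinear-time graph algorithm is the spanning-tree sampler of [AGJL25].

**Lower bound (Section 5).** We encode $\Theta(m)$ bits, of which $\Theta(n/\varepsilon)$ are ones, into a graph with fixed degrees. For a constant fraction of the zeros, flipping the bit multiplies the count by $1+\Omega(\varepsilon)$. The adversary method [Amb02] then gives the geometric mean of $m$ and $n/\varepsilon$, as it does for exact counting [NW99].

## 2 Properties of random matchings

A vertex is *free* in a matching if no edge of the matching covers it. Let $\Gamma(u)$ be the set of neighbors of $u$. For $M\sim\pi_\lambda$, let $q_\lambda(u)=\Pr[u\text{ is free}]$ and $\mu_\lambda=\mathbb E|M|$. We always have $\lambda\in(0,1]$, and we omit the subscript when it is clear.

### 2.1 Free vertices

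Conditioned on $u$ being free, $M$ follows the monomer-dimer distribution of $G-u$. Splitting the matchings according to the partner of $u$ gives the usual recursion [HL72]

$$\frac1{q(u)}=1+\lambda\sum_{v\in\Gamma(u)}\Pr[v\text{ is free}\mid u\text{ is free}].\tag{1}$$

In particular, $q(u)\ge1/n$. The next lemma rests on a standard coupling. A comparison like the one in part (a) is also used in [YZ26].

**Lemma 2.1** (Free vertices). *Let $y(u)=1+\lambda\sum_{v\in\Gamma(u)}q(v)$.*

*(a) We have $y(u)/2\le1/q(u)\le2y(u)$ and $\sum_{v\in\Gamma(u)}\lambda q(u)q(v)\le1$.*

*(b) We have $q_{\lambda'}(u)\le2q_\lambda(u)$ for all $\lambda'\in[\lambda/2,\lambda]$.*

*(c) The number $X$ of free vertices in any fixed set $U\subseteq V$ satisfies $\operatorname{Var}X\le2\,\mathbb EX$. In particular, $\operatorname{Var}|M|\le n/2$.*

*Proof.* We claim that random matchings $M$ of $G$ and $M'$ of $G-u$ can be coupled so that the symmetric difference $M\oplus M'$ is empty or is a single path starting at $u$. We use induction on the number of vertices. If $u$ is free in $M$, set $M'=M$. Otherwise, condition on the partner $w$ of $u$. Then $M-uw$ is a random matching of $G-u-w$, and we couple it with $M'$ by the claim for $(G-u,w)$. Adding $uw$ to their difference gives a path starting at $u$.

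Under this coupling, $|M|$ and $|M'|$ differ by at most one. Moreover, at most one vertex other than $u$ is free in exactly one of the two matchings.

The second fact and Equation (1) give $|1/q(u)-y(u)|\le\lambda\le1$. Both numbers are at least $1$, so they are within a factor $2$ of each other. We also get $y(u)-1\le1/q(u)$. This proves (a).

Since $q_\lambda(u)=Z_{G-u}(\lambda)/Z_G(\lambda)$, we have $\frac{d\ln q_\lambda(u)}{d\ln\lambda}=\mathbb E|M'|-\mathbb E|M|\in[-1,1]$. This proves (b).

Finally,

$$\operatorname{Var}X=\sum_{u\in U}q(u)\big(\mathbb E[X\mid u\text{ is free}]-\mathbb EX\big)\le2\,\mathbb EX.$$

For $U=V$ we have $X=n-2|M|$, which completes (c). ∎

### 2.2 The augmenting flow

A *move* is a triple $(M,u,v)$ such that $uv\in E$ and $u$ is free in $M$. It leads to the matching $M^{uv}$ obtained by deleting the edge that covers $v$, if there is one, and adding $uv$.

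**Lemma 2.2** (Augmenting flow). *There are weights $\varphi$ on the moves such that*

$$0\le\varphi(M,u,v)\le\lambda\,\pi(M)\,q(v),\qquad\sum_{(M,u,v)}\varphi(M,u,v)\le n/2,$$

*and, for every function $g$ on matchings,*

$$\sum_{(M,u,v)}\varphi(M,u,v)\big(g(M^{uv})-g(M)\big)=\sum_M\pi(M)(|M|-\mu)\,g(M).\tag{2}$$

*Proof.* The right side of (2) equals $\sum_{M,M'}\pi(M)\pi(M')(|M|-|M'|)g(M)$. The components of $M\oplus M'$ are alternating paths and cycles, and each contributes $-1$, $0$ or $1$ to $|M|-|M'|$.

Let $\mathcal T$ be the set of triples $(M,M',\gamma)$ in which the component $\gamma$ contributes $-1$. The map $(M,M',\gamma)\mapsto(M\oplus\gamma,M'\oplus\gamma,\gamma)$ is a bijection from $\mathcal T$ to the triples with contribution $+1$, and it preserves $\pi(M)\pi(M')$. Hence the right side of (2) is

$$\sum_{(M,M',\gamma)\in\mathcal T}\pi(M)\pi(M')\big(g(M\oplus\gamma)-g(M)\big).$$

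For a triple in $\mathcal T$, write $\gamma=v_0v_1\cdots v_{2r+1}$ with $v_0<v_{2r+1}$. Its edges $v_{2i}v_{2i+1}$ belong to $M'$, and its endpoints are free in $M$. For $0\le i\le r$, let $\gamma_i=v_0\cdots v_{2i}$ and $M_i=M\oplus\gamma_i$. The moves $(M_i,v_{2i},v_{2i+1})$ lead successively from $M$ to $M\oplus\gamma$. Put weight $\pi(M)\pi(M')$ on each of them, and let $\varphi$ be the sum of these weights over $\mathcal T$.

Equation (2) follows by telescoping. The moves coming from one pair $(M,M')$ add distinct edges of $M'$, so the total weight is at most $n/2$.

It remains to bound the weight of a fixed move $(P,u,v)$. To each triple that uses it, at step $i$ say, associate

$$N=(M'\oplus\gamma_i)-uv.$$

This is a matching of size $|M'|-1$ in which $v$ is free. Since $|P|=|M|$, we have $\pi(M)\pi(M')=\lambda\pi(P)\pi(N)$.

The triple can be recovered from $N$. Indeed, $M\oplus M'=P\oplus(N+uv)$, the path $\gamma$ is the component containing $uv$, and $\gamma_i$ is the part of $\gamma-uv$ containing $u$. This determines $M=P\oplus\gamma_i$ and then $M'$. Summing over $N$ gives $\varphi(P,u,v)\le\lambda\pi(P)q(v)$. ∎

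## 3 Annealing with a guided walk

### 3.1 Transport along a curve

We first describe a subroutine that moves along a curve of states and keeps track of the global phase. Consider a finite-dimensional Hilbert space $\mathcal V\oplus\mathcal W$. Let $\Psi:[0,1]\to\mathcal V$ be a $C^2$ curve of unit vectors with $\|\Psi'\|,\|\Psi''\|\le\Lambda$, where $\Lambda\ge1$. For each $s\in[0,1]$ we are given a unitary $R_s$ on $\mathcal V\oplus\mathcal W$ and a unitary $S_s$ on $\mathcal W$, extended by the identity on $\mathcal V$. For $s\notin[0,1]$, both are the identity.

Given a number of steps $T$, let $h=1/T$ and let $Q$ be the least power of two with $Q\ge4(\Lambda T)^2$. A *clock* register holds a point $s$ of the cyclic grid $\{i/Q:-4Q\le i<4Q\}$. We write states as functions of $s$, with norm $\|\Phi\|^2=\frac1Q\sum_s\|\Phi(s)\|^2$. Define

$$(\nabla\Phi)(s)=\tfrac Q2\big(\Phi(s+\tfrac1Q)-\Phi(s-\tfrac1Q)\big),\qquad C=(I-h\nabla)(I+h\nabla)^{-1}.$$

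The operator $\nabla$ is anti-Hermitian and diagonal in the Fourier basis. Thus $C$ is unitary, and it can be applied with two Fourier transforms and a diagonal phase.

Let $a(s)=\sqrt{8/3}\,\sin^2(\pi s)$ on $[-1,0]$ and $a(s)=0$ elsewhere, and put $a_t(s)=a(s-2th)$. The function $a$ has a Lipschitz derivative, and $a_0$ and $a_T$ are unit vectors of the clock.

> **Algorithm 1.** Transport.
> 1. Prepare the clock in the state $a_0$.
> 2. Repeat $T$ times:
>    - Controlled on the clock value $s$, apply $R_s$ and then $S_s$.
>    - Controlled on the system lying in $\mathcal V$, apply $C$ to the clock.

**Lemma 3.1** (Transport). *Suppose that for each $s\in[0,1]$ there are vectors $J(s),F(s)\in\mathcal W$ such that*

$$S_sJ=J,\quad S_sF=-F,\quad R_s(\Psi+J)=\Psi+J,\quad R_s(\Psi'+F)=-(\Psi'+F),$$

*with $\|J\|\le\alpha$ and $\|\Psi'+F\|\le\beta$. On input $\Psi(0)$, Algorithm 1 outputs a state at distance $O(\alpha+(1+\beta)/T)$ from $a_T\otimes\Psi(1)$.*

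*Proof.* Extend $\Psi$ by its endpoint values, and set $\Psi'=J=F=0$ outside $[0,1]$. Define

$$\Phi_t=a_t\cdot\big(\Psi+J-h(\Psi'+F)\big).$$

Both $a_0$ and $a_T$ vanish on $[0,1]$, so $\Phi_0=a_0\otimes\Psi(0)$ and $\Phi_T=a_T\otimes\Psi(1)$. By unitarity, it suffices to show that one iteration maps $\Phi_t$ to within $O(h\alpha+h^2(1+\beta))$ of $\Phi_{t+1}$.

Applying $R_s$ and $S_s$ to $\Phi_t$ gives

$$a_t(\Psi+h\Psi')+a_t(J-hF).$$

The second term is the $\mathcal W$-component. Since $\|a_t-a_{t+1}\|=O(h)$, it is within $O(h\alpha+h^2\beta)$ of the $\mathcal W$-component of $\Phi_{t+1}$.

For the first term, let $b=a_{t+1/2}$. The function $b\Psi$ is supported in $[-1,2]$. Its derivative is $O(\Lambda)$-bounded and $O(\Lambda)$-Lipschitz on each of $(-\infty,0]$, $[0,1]$ and $[1,\infty)$. So $\nabla(b\Psi)-b'\Psi-b\Psi'$ has size $O(\Lambda)$ at the grid points $0$ and $1$, and size $O(\Lambda/Q)$ at all the others. Its norm is $O(\Lambda/\sqrt Q)=O(h)$.

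We have $a_t(s)=b(s+h)$, $a_{t+1}(s)=b(s-h)$ and $\|\Psi'\|\le\beta$. Taylor expansion of $b$ then gives

$$\begin{aligned}(I+h\nabla)(b\Psi)&=a_t(\Psi+h\Psi')+O(h^2(1+\beta)),\\(I-h\nabla)(b\Psi)&=a_{t+1}(\Psi-h\Psi')+O(h^2(1+\beta)).\end{aligned}$$

The unitary $C$ maps the first left-hand side exactly to the second. This gives the required bound on the $\mathcal V$-component. ∎

### 3.2 The guided walk

To treat both input models at once, give each vertex $u$ a list $L(u)\supseteq\Gamma(u)$ of length $d(u)$. We take $L(u)=V$ for matrices and $L(u)=\Gamma(u)$ for arrays. In both cases $\sum_ud(u)\le m$.

Fix $\varepsilon\in(0,1)$. Let $\ell=\lceil\log_2(10^4n^2/\varepsilon)\rceil$ and $\lambda_j=2^{-j}$ for $0\le j\le\ell$. The *level* of an activity $\lambda\in[\lambda_\ell,1]$ is the index $j$ with $\lambda_j/2<\lambda\le\lambda_j$. Let $\kappa=2^{32}$.

**Definition 3.2.** For $\theta\in[\varepsilon,1]$, a *$\theta$-guide* is a table containing, for every level $j$ and vertex $u$, a power of two $p_j(u)\le1$ and the list of *heavy neighbors*

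$$H_j(u)=\{v\in\Gamma(u):\lambda_jp_j(u)p_j(v)>\theta\}.$$

We require that $q_\lambda(u)\le p_j(u)$ for all $\lambda$ of level $j$, and that $\sum_{v\in H_j(u)}\lambda_jp_j(u)p_j(v)\le\kappa$.

Taking $p_j\equiv1$ and empty lists gives the *trivial guide*, with $\theta=1$.

We now define the walk for a guide and an activity $\lambda$ of level $j$, writing $p=p_j$. An *arc* is a triple $e=(M,u,v)$ that is either a move or satisfies $uv\in M$. Its *rate* $w(e)$ is $\lambda p(v)$ in the first case and $p(v)$ in the second. An involution $S$ pairs up the arcs:

$$\begin{aligned}(M,u,v)&\leftrightarrow(M+uv,u,v)&&\text{if $u$ and $v$ are free in }M,\\(M,u,v)&\leftrightarrow(M^{uv},u',v)&&\text{if $u$ is free and }u'v\in M.\end{aligned}$$

The *conductance* $c(e)=\pi(M)w(e)$ satisfies $c(Se)=c(e)$ in both cases.

The walk acts on a register holding a matching of $G$ and on a coin register. The basis states of the coin are a blank $\bot$, the pairs $(u,v)$, and some *idle* labels. Let $\mathcal V$ be spanned by the states $|M,\bot\rangle$, and let $\mathcal W$ be its orthogonal complement. We extend $S$ by fixing every basis state that is not an arc.

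Give vertex $u$ the budget

$$r_M(u)=\begin{cases}\lceil(\theta d(u)+\kappa)/p(u)\rceil&\text{if $u$ is free in }M,\\1&\text{otherwise.}\end{cases}$$

The budget covers the total rate of the arcs $(M,u,\cdot)$. Indeed, for a free vertex, each non-heavy neighbor has rate at most $\theta/p(u)$, and the heavy neighbors have total rate at most $\kappa/p(u)$. For a parameter $\rho\ge1$, define the *star*

$$|\sigma_M\rangle=\sqrt\rho\,|M,\bot\rangle+\sum_{e=(M,u,v)}\sqrt{w(e)}\,|e\rangle+|M\rangle|\mathrm{idle}_M\rangle .$$

The last term is supported on idle labels and holds the unused budget, so that $\|\sigma_M\|^2=\rho+\sum_ur_M(u)$. Let $R_\lambda$ be the reflection that fixes all the stars and negates their orthogonal complement. Appendix B specifies the idle terms and implements $R_\lambda$ and $S$ in polylogarithmic time.

**Proposition 3.3** (Guided annealing). *Suppose we are given a $\theta$-guide, an activity $\lambda_*\in\{\lambda_0,\dots,\lambda_\ell\}$ and a bound $1\le K\le8\pi/\varepsilon$. There is a unitary algorithm running in time $\widetilde O(K\sqrt{n(\theta m+n)})$ that, controlled on a number $k\in[0,K]$, prepares a state at distance at most $1/20$ from*

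$$|\mathrm{clock}\rangle\otimes\sum_M\pi_{\lambda_*}(M)^{1/2-ik}\,|M,\bot\rangle ,$$

*where $|\mathrm{clock}\rangle$ does not depend on $k$.*

*Proof.* We construct two pairs of vectors at each fixed activity, and then apply Lemma 3.1.

*The stationary vector.* Write

$$\sum_M\sqrt{\pi(M)/\rho}\,|\sigma_M\rangle=\psi+J_0,\qquad\text{where }\psi=\sum_M\sqrt{\pi(M)}\,|M,\bot\rangle\text{ and }J_0\in\mathcal W.$$

This vector is fixed by $R_\lambda$. The amplitude of $J_0$ on an arc $e$ is $\sqrt{c(e)/\rho}$, so $SJ_0=J_0$. A vertex $u$ is free with probability $q(u)\le p(u)$, and therefore

$$\|J_0\|^2=\frac1\rho\sum_u\mathbb E\,r_M(u)\le\frac{\theta m+(\kappa+1)n}{\rho}.\tag{3}$$

*The flow vector.* Take $\varphi$ from Lemma 2.2, extend it by zero to the other arcs, and let $f(e)=\varphi(e)-\varphi(Se)$. Applying (2) to the indicator function of $M$ gives

$$\sum_{e=(M,u,v)}f(e)=-\pi(M)(|M|-\mu).\tag{4}$$

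Define

$$\chi=\sum_M\sqrt{\pi(M)}\,(|M|-\mu)\,|M,\bot\rangle,\qquad F_0=\sum_ef(e)\sqrt{\rho/c(e)}\,|e\rangle .$$

Then $SF_0=-F_0$. By (4), the vector $\chi+F_0$ is orthogonal to every star, so $R_\lambda$ negates it. Since $q\le p$, Lemma 2.2 gives $0\le\varphi(e)\le c(e)$. Together with Lemma 2.1(c), this yields

$$\|\chi+F_0\|^2\le\frac n2+2\rho\sum_e\frac{\varphi(e)^2}{c(e)}\le\frac n2+2\rho\sum_e\varphi(e)\le2\rho n.\tag{5}$$

*The curve.* Let $\lambda(s)=\lambda_\ell^{1-s}\lambda_*^{s}$ and $\tau=\ln(\lambda_*/\lambda_\ell)\le\ell$. Let $D_s$ be the unitary that multiplies each basis state containing $M$ by $\lambda(s)^{-ik|M|}$. With all quantities evaluated at $\lambda(s)$, set

$$\Psi(s)=\sum_M\pi(M)^{1/2-ik}|M,\bot\rangle=Z^{ik}D_s\psi .$$

Since $\frac d{ds}\ln\pi(M)=\tau(|M|-\mu)$, we have $\Psi'=\tau(\frac12-ik)Z^{ik}D_s\chi$. Differentiating again shows that $\Lambda=6(K\ell n)^2$ bounds both derivatives. Now take

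$$R_s=R_{\lambda(s)},\quad S_s=D_sSD_s^\dagger,\quad J=Z^{ik}D_sJ_0,\quad F=\tau(\tfrac12-ik)Z^{ik}D_sF_0 .$$

The reflection $R_s$ does not change $M$, so it commutes with $D_s$. The four identities of Lemma 3.1 follow. The unknown value $Z$ occurs only in the vectors of the analysis, and not in $R_s$ or $S_s$.

Choose $\rho$ to be a large constant times $\theta m+n$, and $T$ a large constant times $K\ell\sqrt{\rho n}$. By (3) and (5), the error in Lemma 3.1 is at most $1/60$.

*The initial state.* We start from $|\emptyset,\bot\rangle$ instead of $\Psi(0)$. Let $z_0=\ln Z(\lambda_\ell)\le\lambda_\ell|E|\le10^{-4}\varepsilon$. The distance between the two states is at most

$$|e^{-(1/2-ik)z_0}-1|+\sqrt{1-e^{-z_0}}\le(1+K)z_0+\sqrt{z_0}\le1/60 .$$

The remaining $1/60$ covers finite precision. By Appendix B, the running time is $\widetilde O(n+T)$. ∎

## 4 Counting matchings

### 4.1 Building a guide

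Samples obtained from Proposition 3.3 have constant error, so their empirical frequencies say little about probabilities as small as $1/n$. We instead count the free *neighbors* of each vertex and use Lemma 2.1(a).

> **Algorithm 2.** Guide construction. For each level $j=0,\dots,\ell$:
> 1. Repeat $O(\log(n\ell))$ times:
>    - Run Proposition 3.3 with the trivial guide, $\lambda_*=\lambda_j$, $K=1$ and $k=0$. Measure the matching $M$.
>    - For each $u$, compute by Lemma A.1 an estimate $\widetilde X_u$ of the number $X_u$ of neighbors of $u$ that are free in $M$.
> 2. For each $u$, let $Y_u$ be the median of the values $1+\lambda_j\widetilde X_u$. Let $p_j(u)$ be $\min\{1,80/Y_u\}$ rounded up to a power of two.
> 3. For each $u$, find $H_j(u)$ for the threshold $\theta=\varepsilon$ by running Lemma A.2 on $L(u)$, with the bound $\kappa/\varepsilon$ on the number of marked items.

**Proposition 4.1** (Guide construction). *Algorithm 2 runs in time $\widetilde O(\sqrt{nm/\varepsilon})$ and outputs an $\varepsilon$-guide with probability at least $19/20$.*

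*Proof.* Fix $j$ and $u$. For an exact sample from $\pi_{\lambda_j}$, the variable $Y=1+\lambda_jX_u$ has mean $y=y(u)$. Its variance is at most $2y$ by Lemma 2.1(c).

Markov's inequality gives $\Pr[Y>10y]\le0.1$. If $y\le100$, then $Y\ge1\ge y/100$. Otherwise, Chebyshev's inequality gives $\Pr[Y<y/2]\le8/y\le0.08$. The sampling error and the failure of Lemma A.1 each cost at most $0.05$ in probability, and a successful count gives $Y$ within a factor $2$. Each repetition therefore returns a value in $[y/200,20y]$ with probability at least $0.72$.

By Hoeffding's inequality and a union bound, all the medians lie in their intervals with probability at least $39/40$. In that case, parts (a) and (b) of Lemma 2.1 give, for every $\lambda$ of level $j$,

$$q_\lambda(u)\le p_j(u)\le2^{16}\,q_{\lambda_j}(u).$$

Using part (a) again, we get $\sum_{v\in\Gamma(u)}\lambda_jp_j(u)p_j(v)\le\kappa$. This implies the last condition of Definition 3.2, and also $|H_j(u)|\le\kappa/\varepsilon$. We set the failure probabilities in step 3 so that they sum to at most $1/40$.

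Each sample costs $\widetilde O(\sqrt{nm})$. Since $\sum_u\sqrt{d(u)}\le\sqrt{nm}$ and $n\le m$, the counts for one sample cost $\widetilde O(\sqrt{nm})$, and step 3 costs $\widetilde O(\sqrt{nm/\varepsilon})$. ∎

### 4.2 The estimator

> **Algorithm 3.** Counting matchings.
> 1. Build an $\varepsilon$-guide with Algorithm 2.
> 2. Let $N$ be the least power of two with $N\ge4\pi n^2/\varepsilon$. Prepare $N^{-1/2}\sum_{t=0}^{N-1}|t\rangle$.
> 3. Controlled on $t$, run Proposition 3.3 with this guide, $\lambda_*=1$, $K=8\pi/\varepsilon$ and $k=t/n^2$.
> 4. Read an angle $\widetilde\omega$ from the register $t$ by Lemma A.3. Output $\widetilde Z=\exp(n^2\widetilde\omega)$.

**Theorem 4.2** (Counting matchings). *Let $G$ be a simple graph given in either input model, and let $\varepsilon\in(0,1)$. One can compute $\widetilde Z$ such that $|\widetilde Z-Z(1)|\le\varepsilon Z(1)$ with probability at least $2/3$, by using $\widetilde O(\min\{m,\sqrt{nm/\varepsilon}\})$ quantum queries. With quantum random-access gates, the running time is $\widetilde O(\sqrt{nm/\varepsilon}+n/\varepsilon)$.*

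*Proof.* At $\lambda=1$ we have $\pi(M)^{-ik}=Z(1)^{ik}$ for every $M$. Let $\omega=\ln Z(1)/n^2\in[0,1]$. If the guide is correct, the state after step 3 is within $1/20$ of a product state whose first register is $N^{-1/2}\sum_te^{it\omega}|t\rangle$.

Thus $|\widetilde\omega-\omega|\le2\pi/N$ with probability at least $8/\pi^2-1/20-1/20>2/3$. In that case $|\ln\widetilde Z-\ln Z(1)|\le\varepsilon/2$, which implies the required accuracy.

Step 1 takes time $\widetilde O(\sqrt{nm/\varepsilon})$, and step 3 takes time

$$\widetilde O\big(\sqrt{n(\varepsilon m+n)}/\varepsilon\big)=\widetilde O\big(\sqrt{nm/\varepsilon}+n/\varepsilon\big).$$

If $\varepsilon\ge n/m$, then $n/\varepsilon\le\sqrt{nm/\varepsilon}\le m$, and the query bound follows. Otherwise, we first copy the input into memory with $O(m)$ queries. This fits within the time bound because $m<n/\varepsilon$. ∎

## 5 Lower bound

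Simply inserting an edge would change two degrees and shift two sorted arrays. We therefore encode each bit by a switch between two pairs of edges.

Fix an integer $D\ge2$. A *block* has the following $35D$ vertices:

- a set $A$ of size $D$ and a set $B$ of size $8D$;
- a *twin* $v'$ for every $v\in A\cup B$;
- a set $W$ of size $17D$, each vertex of which is adjacent to all $9D$ twins.

Each pair $(u,v)\in A\times B$ carries a bit $x_{uv}$. If $x_{uv}=1$, we add the edges $uv$ and $u'v'$. If $x_{uv}=0$, we add $uv'$ and $u'v$. A block thus has $169D^2$ edges. Let $G_x$ be a disjoint union of $K$ blocks, padded with isolated vertices, and let $Z_x$ be its number of matchings. We view $x$ as a table with $KD$ rows, one for each vertex $u$ in a set $A$, and $8D$ bits per row.

Number the vertices so that each twin comes immediately after its original. Flipping a bit only exchanges some neighbors with their twins. It changes no degree and moves no other array entry. Each query to $G_x$, in either model, therefore depends on at most one bit at a known position, and can be simulated with two queries to $x$.

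**Lemma 5.1** (Sensitive bits). *Suppose that row $u$ of $x$ contains $d\le D-2$ ones. Then at least $3D$ of its zeros have the property that flipping the bit multiplies $Z_x$ by at least $1+\frac1{4(d+2)}$.*

*Proof.* Probabilities refer to a uniform matching $M$ of $G_x$. At least $8D$ vertices of each set $W$ are always free. So every matching in which a given twin is free extends in at least $8D$ ways by an edge from that twin to $W$, and all these extensions are distinct. Hence a twin is free with probability at most $1/(8D)$. The same holds conditioned on $u$ being free.

This has two consequences. First, any given edge at a twin belongs to $M$ with probability at most $1/(8D)$, since deleting it frees the twin. Second, $u$ has $d$ neighbors in $B$ and at most $8D$ neighbors that are twins, so Equation (1) gives $q(u)\ge1/(d+2)$.

The neighbors of $B$ lie among the vertices of $A$ and their twins, so at most $2D$ vertices of $B$ are matched. At least $4D$ vertices $v\in B$ thus satisfy $\Pr[v\text{ is free}\mid u\text{ is free}]\ge1/2$. At least $3D$ of them have $x_{uv}=0$.

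Let $x'$ be obtained by flipping such a bit. Each matching of $G_x$ that avoids $uv'$ and $u'v$ is a matching of $G_{x'}$. Each matching of $G_x$ in which $u$ and $v$ are free gives a further one by adding $uv$. Therefore

$$\frac{Z_{x'}}{Z_x}\ge1-\frac2{8D}+\frac1{2(d+2)}\ge1+\frac1{4(d+2)}.\qquad∎$$

**Theorem 5.2** (Lower bound). *Let $1400\le n\le m\le n^2$ and $0<\varepsilon\le1/20$. Consider an algorithm that estimates the number of matchings with relative error $\varepsilon$ and probability at least $2/3$, on all graphs with $n$ vertices and at most $m/2$ edges. It may query both the adjacency matrix and the sorted adjacency arrays. If it is quantum, it makes $\Omega(\min\{m,\sqrt{nm/\varepsilon}\})$ queries. If it is classical, it makes $\Omega(m)$ queries.*

*Proof.* Choose

$$D=\max\Big\{2,\Big\lfloor\frac m{700n}\Big\rfloor\Big\},\qquad K=\Big\lfloor\frac n{700D}\Big\rfloor,\qquad d=\min\Big\{D,\Big\lfloor\frac1{10\varepsilon}\Big\rfloor\Big\}-2 .$$

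Then $K\ge1$ and $d\ge0$. The blocks use $35KD\le n$ vertices and $169KD^2\le nD/4\le m/2$ edges. Moreover, $KD=\Theta(n)$, $D=\Theta(m/n)$ and $d+1=\Theta(\min\{m/n,1/\varepsilon\})$. Since

$$1+\frac1{4(d+2)}\ge1+\frac{5\varepsilon}2>\frac{1+\varepsilon}{1-\varepsilon},$$

no output is correct on both sides of a flip given by Lemma 5.1.

Let $t=\lfloor KD/2\rfloor$. Among the tables whose rows all have $d$ or $d+1$ ones, let $\mathcal X$ contain those with exactly $t$ rows of the second kind, and $\mathcal Y$ those with exactly $t+1$. Each table of $\mathcal X$ is one flip away from $a=(KD-t)(8D-d)$ tables of $\mathcal Y$. Each table of $\mathcal Y$ is one flip away from $b=(t+1)(d+1)$ tables of $\mathcal X$. In particular, $a|\mathcal X|=b|\mathcal Y|$. The set $\mathcal R\subseteq\mathcal X\times\mathcal Y$ of flips given by Lemma 5.1 has size

$$|\mathcal R|\ge\tfrac38\,a\,|\mathcal X|=\tfrac38\sqrt{ab\,|\mathcal X||\mathcal Y|}.$$

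We now follow the adversary argument of [Amb02]. Let $\psi_x$ be the current state of the algorithm on input $x$, with measurements deferred, and consider $\sum_{(x,y)\in\mathcal R}|\langle\psi_x|\psi_y\rangle|$. This sum starts at $|\mathcal R|$ and ends at most $\frac{2\sqrt2}3|\mathcal R|$.

Let $\alpha_{x,i}$ be the norm of the part of $\psi_x$ that queries bit $i$. If $x$ and $y$ differ only in bit $i$, a query changes their inner product by at most $2\alpha_{x,i}\alpha_{y,i}$. Each $(x,i)$ and each $(y,i)$ occurs in at most one pair of $\mathcal R$. By the Cauchy–Schwarz inequality, one query changes the sum by at most $2\sqrt{|\mathcal X||\mathcal Y|}$. The number of queries is therefore

$$\Omega(\sqrt{ab})=\Omega\big(KD\sqrt{D(d+1)}\big)=\Omega\big(\min\{m,\sqrt{nm/\varepsilon}\}\big).$$

For the classical bound, apply Lemma 5.1 to the all-zero table. It has $3KD^2=\Omega(m)$ bits whose flip multiplies the count by at least $9/8>\frac{1+\varepsilon}{1-\varepsilon}$. On this input, a correct randomized algorithm must read each of them with probability at least $1/3$. ∎

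## A Algorithmic primitives

In the first two lemmas, $X$ of $d$ items are marked, and testing an item has unit cost.

**Lemma A.1** (Quantum counting [BHMT02]). *With $O(\sqrt d)$ tests and polylogarithmic overhead in time, one can output $\widetilde X\ge0$ such that $|\widetilde X-X|\le(X+1)/4$ with probability at least $0.95$.*

**Lemma A.2** (Finding all marked items, see [vAGN24]). *Given $b\ge1$ and $\eta\in(0,1/2)$, there is an algorithm running in time $O(\sqrt{db}\,\mathrm{polylog}(d/\eta))$ that lists all the marked items with probability at least $1-\eta$, provided that $X\le b$.*

**Lemma A.3** (Fourier readout, see [BHMT02]). *Applying the inverse Fourier transform to $N^{-1/2}\sum_{t<N}e^{it\omega}|t\rangle$ and measuring gives an angle $\widetilde\omega\in(-\pi,\pi]$ at circular distance at most $2\pi/N$ from $\omega$, with probability at least $8/\pi^2$.*

**Lemma A.4** (State preparation [GR02]). *Given quantum access to a binary tree of partial sums of nonnegative weights $b_1,\dots,b_d$, not all zero, one can prepare the normalization of $\sum_i\sqrt{b_i}|i\rangle$ without garbage, by using $O(\log d)$ lookups and controlled rotations.*

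## B Implementation of the walk

We show that one iteration of Algorithm 1, as used in Proposition 3.3, takes polylogarithmic time. Rotations and phases are computed to $O(\log(n/\varepsilon))$ bits, which keeps their total error below $1/60$.

**Storage.** We store a matching $M$ as an array of partners together with $|M|$. For each level, we add a fixed binary tree holding the partial sums of the integers $r_M(u)$. This representation depends only on $M$, so different routes to the same matching interfere correctly. Initializing it for $M=\emptyset$ takes time $\widetilde O(n)$. When the guide is built, each list $H_j(u)$ is sorted and stored with the partial sums of its weights $p_j(v)$.

**The reflection.** It suffices to prepare the normalized star from $|M,\bot\rangle$, and to conjugate the reflection about the blank coin by this preparation. The activity and its level are computed from the clock.

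One rotation separates the blank, of weight $\rho$, from the rest, of weight $\sum_ur_M(u)$. In the latter branch, Lemma A.4 selects $u$ with weight $r_M(u)$. If $u$ is matched to $v$, we give weight $p(v)$ to the coin $(u,v)$ and the remainder to an idle label. If $u$ is free, we split its budget into three branches.

1. With weight $\theta d(u)/p(u)$, select $v$ uniformly from $L(u)$. If $v$ is a neighbor that is not heavy, keep the coin $(u,v)$ with probability $\lambda p(u)p(v)/\theta\le1$. Mark all other outcomes as idle.
2. With weight $\lambda\sum_{v\in H_j(u)}p(v)$, select $v\in H_j(u)$ with probability proportional to $p(v)$.
3. Mark the remaining weight as idle.

Every neighbor $v$ receives weight exactly $\lambda p(v)$, from exactly one branch. The position of $v$ in a list is erased by binary search, which is where we use that the input arrays are sorted. On the coins that are not idle, the branch number is determined by whether $\lambda_jp(u)p(v)>\theta$, so it is erased as well. The resulting state is the normalized star, and this construction defines $|\mathrm{idle}_M\rangle$.

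**The involution.** Two lookups in the partner array and one adjacency test decide whether a basis state is an arc. If it is, we compute a descriptor. For an insertion or deletion this is $(u,v)$, and for an exchange it is $v$ with the unordered pair $\{u,u'\}$.

Controlled on the descriptor, we update the coin, the size and at most three partners. In each tree, we subtract the old values of the affected leaves from their ancestors and add the new ones. This touches $O(\ell\log n)$ cells. The descriptor is the same for $e$ and $Se$, so it can then be uncomputed.

**The clock.** The phase $D_s$ depends only on $s$, $k$ and the stored size $|M|$. The clock has $O(\log(n/\varepsilon))$ qubits, so $C$ takes polylogarithmic time. On its support, the state $a_0$ is a combination of three Fourier modes, so it can also be prepared in polylogarithmic time.
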